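# Bayesian selection of overlapping pathways: an exact sparsity threshold for the additive indicator model with a fixed overlap pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-layer indicator models rank biological pathways, although the share of a gene's effect that belongs to each of its pathways is not identifiable. We ask when the set of active pathways can nevertheless be recovered. We consider a fixed number of distinct pathways with an arbitrary fixed overlap pattern, whose cells grow in proportion to the number $N$ of genes. Genes do not share features, the Gaussian slab and noise variances are known, and active pathways recruit genes with independent random probabilities of order $\epsilon$. The design is orthogonal, or Gaussian with $n\gg N\epsilon\log N$ samples. We find a necessary and sufficient condition for recovery, including its logarithmic factors. It depends on the overlaps only through one integer, essentially the largest ratio of size to rank in a family of active pathways. For $\epsilon=N^{-\alpha}$, the critical exponents are $\alpha=1,\ 1/3,\ 3/13,\ 1/6,\ 5/37,\dots$. The posterior with the usual uniform hyper-priors meets this threshold up to one factor of $\log N$, without knowing $\epsilon$. The proof rests on a uniqueness theorem for sparse solutions of vector-valued power sum equations.

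**Keywords:** Bayesian variable selection; overlapping groups; identifiability; power sums; spike and slab.

## 1 Introduction

A genomic regression analysis often ends with a list of pathways, and overlap makes such a list hard to interpret. Jacob et al. (2009) handled overlap by writing each coefficient as a sum of partial effects, one for each group containing it. Zhang et al. (2014) used this decomposition in a Bayesian model. Zhu et al. (2019) combined it with the indicators of Kuo and Mallick (1998) and gave every group its own inclusion probability, obtaining the single-layer and multi-layer models SOG and MOG. They observed that partial effects are not identifiable, and their asymptotic theory concerns the total effect of each feature under orthogonal design. Their applications, however, also rank pathways.

Earlier work on identifying overlapping groups settles the ambiguity by a convention. Obozinski et al. (2011) defined the group-support through a decomposition of minimal norm and gave sufficient conditions for recovering it. For the gene set model of Bauer et al. (2010), Newton et al. (2012) and Wang et al. (2015) imposed an activation hypothesis, under which a set is active exactly when all of its genes are. Neither approach decides whether two disjoint pathways $A$ and $B$ generated the data alone or together with a third pathway $A\cup B$.

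In this paper we ask when the pathways that generated the data can be recovered under SOG and MOG. Since effects add, the distribution of a coefficient reveals the distribution of the number of pathways acting on it. The generating function of this number has one root for each active pathway containing the gene. Since inclusion probabilities are group-specific, these roots label the pathways. Reading the labels requires genes on which several pathways act at once, and such genes are rare in a sparse model. We therefore need to know how many simultaneous actions must be resolved, and how much information about them a gene carries.

Theorem 1 answers the first question with an explicit integer $r(S)$ for each active set $S$. Lemmas 3 and 4 answer the second. Theorem 2 then shows that $S$ can be recovered if and only if
$$N\,\epsilon^{\kappa_r}\{\log(e/\epsilon)\}^{\lambda_r}\to\infty,\qquad r=r(S),$$
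with exponents given in (4). This holds for a fixed overlap pattern with proportionally growing cells, disjoint genes, known variances, random inclusion probabilities of order $\epsilon$, and an orthogonal or sufficiently large Gaussian design. The posterior is consistent once the left side dominates $\log N$. No irrepresentability, rank or private-gene condition is placed on the pathways.

Our argument has several precedents. Melánová et al. (2021) studied recovery from scalar power sums. Peng (2026) used power sums to recover Bernoulli–Gaussian dictionaries with a common activation probability. Comparing tangent spaces is a standard route to generic identifiability (Chiantini and Ottaviani, 2012). The exponent for $r=2$ agrees with the heteroscedastic detection boundary of Cai et al. (2011). To our knowledge, Theorem 1 and the resulting thresholds are new.

Section 2 describes the model and defines $r(S)$. Section 3 treats identifiability, and Section 4 proves the threshold. Section 5 applies it to three overlap structures, and Section 6 concludes.

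## 2 Methods

### 2.1 Review of the additive indicator model

There are $N$ genes with $q$ features each, so $p=qN$, and $Y\sim N(X\beta,\sigma^2I_n)$. There are $m$ pathways, each a set of genes. The coefficient vector of gene $g$ is
$$\beta_g=\sum_{l:\ g\text{ in pathway }l}\gamma_l\,\gamma_{gl}\,\xi_{gl},\qquad \gamma_{gl}\sim Bern(\pi_l),\qquad \pi_l\sim Beta(1,1).\tag{1}$$
The $\pi_l$ are independent, as are the $\gamma_{gl}$ given $\pi$. The $\xi_{gl}$ are independent copies of $(\eta_1z_1,\dots,\eta_qz_q)$, where $z\sim N(0,s^2I)$ is independent of $\eta\in\{0,1\}^q$. The law of $\eta$ is fixed and gives positive probability to every nonzero pattern. The active set $S=\{l:\gamma_l=1\}$ has a fixed prior $\Pi$ with full support.

MOG with disjoint genes is the case where $\eta$ is a beta-binomial vector. SOG is the case $q=1$, $\eta=1$, with features in the role of genes. Further non-overlapping layers inside a gene only change the law of $\eta$.

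Partition the genes into $d$ cells so that each pathway is a union of cells, and let $u_l\in\{0,1\}^d$ indicate the cells of pathway $l$. Put $\pi_l=0$ for $l\notin S$, and let $P_\pi$ be the law of $(\beta,X,Y)$ given $\pi$. We let $N\to\infty$ under the following assumptions.

**(A1)** The numbers $m,d,q$ and the vectors $u_l$ are fixed, and the $u_l$ are distinct and nonzero. Each cell contains at least a fixed positive fraction of the genes. The variances are fixed and known, and we rescale so that $s=1$.

**(A2)** The true probabilities are $\pi_l=\epsilon a_l$ for $l\in S$, where $\epsilon=\epsilon_N\in(0,1]$ and the $a_l$ are independent and uniform on $(0,1)$. We write $\mathbb P_S=\int_{(0,1)^S}P_{\epsilon a}\,da$.

**(A3)** The design is independent of $\beta$. Either $X^TX=nI$, or $n/(N\epsilon\log N)\to\infty$ and the rows of $X$ are independent $N(0,\Sigma)$, with the eigenvalues of $\Sigma$ bounded away from $0$ and $\infty$.

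We call $S$ *recoverable* if there are events $E_N$, determined by $(X,Y)$, such that $\mathbb P_S(E_N)\to1$ and $\mathbb P_{S'}(E_N)\to0$ for every $S'\ne S$. These events may depend on $\epsilon$ and $\Sigma$. The posterior is always computed from (1), which uses neither.

Under $P_\pi$ the genes are independent. A gene in cell $c$ has law $\sum_iw_{ci}\Psi_i$, where $\Psi_i$ is the law of a sum of $i$ copies of $\xi$, and
$$\sum_iw_{ci}\,t^i=\prod_{l:\,u_l(c)=1}\{1+\pi_l(t-1)\}.$$
Let $e_{cj}(\pi)$ be the $j$th elementary symmetric function of the $\pi_l$ with $u_l(c)=1$. Then
$$w_{ci}=\sum_{j\ge i}(-1)^{j-i}\binom ji e_{cj},\qquad e_{cj}=\sum_{i\ge j}\binom ij w_{ci}.\tag{2}$$
By Newton's identities, the numbers $e_{cj}(a)$ with $j\le r$ and the power sums
$$M_r(a)=\sum_lu_l\otimes(a_l,\ a_l^2/2,\ \dots,\ a_l^r/r)\tag{3}$$
are polynomial functions of each other.

### 2.2 The order of an active set

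Let $\operatorname{rk}T$ be the dimension of the span of $\{u_l:l\in T\}$. We call $S$ *$r$-independent* if $|T|\le r\operatorname{rk}T$ for all $T\subseteq S$. In that case a subset attaining equality is called *tight*. Rank is submodular, so a union of tight sets is tight. Let $T^*$ be the largest tight set and $F$ its span.

We call $S$ *$r$-resolved* if it is $r$-independent and
$$u_l-u_k\notin F\qquad\text{for all }k\in S,\ l\notin S.$$
The *order* $r(S)$ is the least $r\ge1$ for which $S$ is $r$-resolved. Finally, put $L=\log(1/\epsilon)$ and
$$h_r=\epsilon^{\kappa_r}(1+L)^{\lambda_r},\qquad
(\kappa_r,\lambda_r)=\begin{cases}(1,\ 0),&r=1,\\ \left(\frac{3r}2,\ \frac q2\right),&r\text{ even},\\ \left(\frac{3r}2-\frac1{2r},\ \frac q2-1\right),&r\ge3\text{ odd}.\end{cases}\tag{4}$$

**Remarks:**

(1) Let $\rho(S)=\max_{\emptyset\ne T\subseteq S}|T|/\operatorname{rk}T$, with $\rho(\emptyset)=0$. If $r>\rho(S)$, then $F=0$ and $S$ is $r$-resolved. Hence $\lceil\rho(S)\rceil\le r(S)\le\lfloor\rho(S)\rfloor+1$. The inactive pathways affect the order by at most one.

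(2) If $S$ is $r$-resolved and $l\notin S$, then $u_l\notin F$. This is clear when $F=0$, and otherwise follows by taking $k\in T^*$.

(3) We use $\lesssim$ and $\asymp$ for bounds with constants free of $N$ and $\epsilon$, and $c_0,C$ for positive constants that may change between lines. We have $0<\kappa_{j+1}-\kappa_j\le2$, with equality only at $j=1$, where $\lambda_2>\lambda_1$. Therefore
$$\epsilon^2h_j\lesssim h_{j+1}\lesssim h_j.\tag{5}$$

### 2.3 Comparison to other models

Recovery needs both group-specific probabilities and additive effects. Take disjoint pathways $A,B$ and their union.

If all active groups share one inclusion probability, as in the bi-level prior of Xu and Ghosh (2015), then $\{A,B\}$ and $\{A\cup B\}$ give the same law in (1).

If instead a gene receives a single copy of $\xi$ whenever at least one pathway acts on it, its law depends only on $\prod(1-\pi_l)$. Then $\{A,B\}$ with $\pi_A>\pi_B$ gives the same law as $\{A,A\cup B\}$ with probabilities $(\pi_A-\pi_B)/(1-\pi_B)$ and $\pi_B$.

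## 3 Identifiability of the active pathways

A real vector is called *generic* if its nonzero entries are algebraically independent over $\mathbb Q$. Almost every vector with a given support is generic. Write $\nu(t)=(1,t,\dots,t^{r-1})$.

We use the Rado–Horn theorem (Horn, 1955; Rado, 1962): a finite family of vectors can be partitioned into $r$ linearly independent subfamilies if and only if it is $r$-independent.

**Lemma 1.** *Let $(v_k)_{k\in I}$ be an $r$-independent family of rational vectors, with repetitions allowed, and let $(t_k)_{k\in I}$ be algebraically independent. Then the vectors $v_k\otimes\nu(t_k)$ are linearly independent.*

**Proof:** We use a determinant expansion familiar from matroid theory. Let $V$ have columns $v_k$, and partition $I$ into linearly independent sets $I_0,\dots,I_{r-1}$. Choose row sets $C_i$ with $\det V[C_i,I_i]\ne0$. The square matrix with entries $v_k(c)t_k^i$, in rows $(c,i)$ with $c\in C_i$, has determinant
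$$\sum\pm\prod_{i=0}^{r-1}\Big(\det V[C_i,I_i']\prod_{k\in I_i'}t_k^i\Big).$$
The sum runs over ordered partitions $(I_i')$ of $I$ with $|I_i'|=|I_i|$. Different partitions give different monomials, and the coefficient for $(I_i)$ is nonzero. ∎

**Theorem 1.** *Let $u_1,\dots,u_m\in\{0,1\}^d$ be distinct and nonzero, and let $r\ge1$.*

*(a) Suppose that $S$ is $r$-resolved, $a$ is generic with support $S$, and $M_r(b)=M_r(a)$. If $b$ is generic or has at most $|S|$ nonzero entries, then $b$ has support $S$. If also $r>\rho(S)$, then $b=a$.*

*(b) Suppose that $S$ is not $r$-resolved. Then there are a set $S'\ne S$ and random vectors $a,b$ with $M_r(a)=M_r(b)$, having bounded and compactly supported densities on $(0,1)^S$ and $(0,1)^{S'}$ respectively.*

**Proof of (a):** We show that, modulo $F$, agreement of $r$ power sums forces agreement of all of them. Let $S'$ be the support of $b$, and work over the field $\mathbb K=\mathbb Q(a,b)$. In characteristic zero, a derivation can be prescribed freely on a transcendence basis and is determined by those values.

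*Step 1: the tangent spaces agree.* Applying a derivation $D$ of $\mathbb K$ to $M_r(a)=M_r(b)$ gives
$$\sum_{k\in S}(Da_k)\,u_k\otimes\nu(a_k)=\sum_{l\in S'}(Db_l)\,u_l\otimes\nu(b_l).\tag{6}$$
As $D$ varies, the left side fills $W=\operatorname{span}\{u_k\otimes\nu(a_k):k\in S\}$, which has dimension $|S|$ by Lemma 1. The right side fills a space whose dimension is at most the transcendence degree of $\mathbb Q(b)$. That degree is therefore at least $|S|$. Hence $|S'|\ge|S|$, and $b$ is generic under either hypothesis. We can now prescribe the $Db_l$ freely, and (6) gives $u_l\otimes\nu(b_l)\in W$ for every $l\in S'$.

*Step 2: reduction modulo $F$.* Let $\bar u_l$ be the image of $u_l$ under a rational linear map with kernel $F$. Put $S_0=S\setminus T^*$ and $S_0'=\{l\in S':\bar u_l\ne0\}$. For nonempty $T\subseteq S_0$, the set $T\cup T^*$ is not tight, so
$$|T|+1\le r\dim\operatorname{span}\{\bar u_k:k\in T\}.$$
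Thus the vectors $\bar u_k$, $k\in S_0$, are nonzero, and their family remains $r$-independent when any nonzero vector is added.

Fix $l\in S_0'$ and an indeterminate $t$. Let $H(t)$ be the matrix with columns $\bar u_k\otimes\nu(a_k)$, $k\in S_0$, and $\bar u_l\otimes\nu(t)$. It has full column rank by Lemma 1, whereas $H(b_l)$ does not, by Step 1. Its maximal minors therefore generate an ideal $(f)$ of $\mathbb K[t]$ with $f\ne0$ and $f(b_l)=0$.

*Step 3: a derivation that squares every entry.* Choose $D$ with $Da_k=a_k^2$ for all $k\in S$, and extend it to $\mathbb K[t]$ by $Dt=t^2$. We claim that $Db_l=b_l^2$. Observe that
$$t^2\nu'(t)=(r-1)\,t\,\nu(t)-\Gamma\nu(t),$$
where $\Gamma$ is the integer matrix whose only nonzero entries are $\Gamma_{i,i+1}=r-1-i$, for $0\le i\le r-2$. Consequently
$$DH=H\Lambda-(I\otimes\Gamma)H,$$
where $\Lambda$ is diagonal with entries $(r-1)a_k$ and $(r-1)t$.

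By multilinearity, the derivative of a maximal minor of $H$ is $\operatorname{tr}\Lambda$ times that minor, plus an integer combination of maximal minors. So $D$ preserves the ideal, and $f$ divides $Df$. Write $f=(t-b_l)^jf_1$ with $j\ge1$ and $f_1(b_l)\ne0$. Then
$$Df=j(t-b_l)^{j-1}(t^2-Db_l)f_1+(t-b_l)^jDf_1.$$
Divisibility by $(t-b_l)^j$ forces $Db_l=b_l^2$. The same $D$ works for every $l\in S_0'$.

*Step 4: all power sums agree.* Applying $D$ repeatedly to $\sum_{S_0}\bar u_ka_k=\sum_{S_0'}\bar u_lb_l$ yields
$$\sum_{k\in S_0}\bar u_ka_k^i=\sum_{l\in S_0'}\bar u_lb_l^i\qquad\text{for every }i\ge1.$$
On each side, the scalars are distinct and nonzero and the vectors are nonzero. By invertibility of Vandermonde matrices, each $l\in S_0'$ has a partner $k\in S_0$ with $b_l=a_k$ and $\bar u_l=\bar u_k$.

Since $S$ is $r$-resolved, such an $l$ lies in $S$. The other elements of $S'$ have $u_l\in F$, so they lie in $S$ by Remark (2). Hence $S'\subseteq S$, and $|S'|\ge|S|$ gives $S'=S$. If $r>\rho(S)$, then $F=0$, each index is its own partner, and $b=a$.

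**Proof of (b):** One of three cases occurs.

1. $S$ is not $r$-independent. Take a minimal $T_1\subseteq S$ with $|T_1|>r\operatorname{rk}T_1$, pick $k\in T_1$, and put $T=T_1\setminus\{k\}$. Then $|T|\le r\operatorname{rk}T\le r\operatorname{rk}T_1\le|T|$. Set $S'=S\setminus\{k\}$ and $v=u_k$.
2. $S$ is $r$-independent and $u_l\in F$ for some $l\notin S$. Set $T=T^*$, $S'=S\cup\{l\}$ and $v=-u_l$.
3. $S$ is $r$-independent and $u_l-u_k\in F$ for some $l\notin S$ and $k\in S\setminus T^*$. Set $T=T^*$, $S'=(S\setminus\{k\})\cup\{l\}$ and $v=u_k-u_l$.

In each case, $T\subseteq S\cap S'$ is $r$-independent, $|T|=r\operatorname{rk}T$, and $v$ lies in the span $F_T$ of $T$. By Lemma 1, $M_r:\mathbb R^T\to F_T\otimes\mathbb R^r$ is a local diffeomorphism at a generic point $a^0\in(0,1)^T$.

Give $a$ the value $\tau$ on $S\setminus S'$, give $b$ the value $\tau$ on $S'\setminus S$, and let them agree on $(S\cap S')\setminus T$. The equation $M_r(b)=M_r(a)$ becomes
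$$M_r(b_T)=M_r(a_T)+v\otimes(\tau,\tau^2/2,\dots,\tau^r/r).$$
Near $(a^0,0)$, this defines a diffeomorphism $(a_T,\tau)\mapsto(b_T,\tau)$ with $b_T\in(0,1)^T$. Take $(a_T,\tau)$ uniform on a small closed box in this neighborhood with $\tau>0$. Take the remaining shared coordinates independent and uniform on $[1/3,2/3]$. Then $a$ and $b$ have the required densities. ∎

## 4 Asymptotic property of pathway selection

### 4.1 Information carried by one gene

Put $y(x)=\|x\|_2^2/2$ and $\mu=(\delta_0+\text{Lebesgue})^{\otimes q}$. For $i\ge1$, $\Psi_i$ is a finite mixture of centered Gaussian laws on coordinate subspaces, with variances in $\{1,\dots,i\}$. On each nonzero coordinate subspace, the component with all variances equal to $i$ has positive weight. Hence
$$\frac{d\Psi_i}{d\mu}(x)\asymp e^{-y(x)/i}\qquad(x\ne0).\tag{7}$$
In particular, for $t\ge1/2$, both the density and the upper tail of $y$ under $\Psi_i$ are of order $t^{q/2-1}e^{-t/i}$.

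Define $G_i(t)=\epsilon^ie^{-t/i}$ and the sets
$$J_{2i+1}=\{i(i+1)L\},\qquad J_{2i}=[\,i(i-1)L,\ i(i+1)L\,].$$
The next lemma shows that the evidence for $j$ simultaneous actions comes from genes with $y$ near $J_j$.

**Lemma 2.** *Let $1\le j\le\ell\le m$, $G=\max_{1\le i\le\ell}G_i$ and $R_j=G_j^2/G$. Then $R_j=\epsilon^{\kappa_j}$ on $J_j$, and*
$$R_j(t)\le\epsilon^{\kappa_j}e^{-c_0\operatorname{dist}(t,J_j)}\qquad(t\ge0).$$

**Proof:** We have $G=G_i$ on $[i(i-1)L,i(i+1)L]$, where the interval for $i=\ell$ extends to infinity. On this interval $\log R_j$ has slope $1/i-2/j$. The slope is positive to the left of $J_j$, negative to its right, and zero in its interior.

It remains to compute the maximum. For $j=1$ it is $R_1(0)=\epsilon$. For $j=2i$ it is $G_j^2/G_i=\epsilon^{3i}$. For $j=2i+1\ge3$ we have $G=\epsilon^j$ on $J_j$, so it is $\epsilon^{j+2i(i+1)/j}=\epsilon^{\kappa_j}$. ∎

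**Lemma 3.** *Let $\epsilon\le1/2$, and let $a,b$ range over fixed compact subsets of $(0,1)^S$ and $(0,1)^{S'}$. Suppose $M_{r-1}(a)=M_{r-1}(b)$, which is no condition when $r=1$. Then the squared Hellinger distance between the laws of $\beta_g$ under $P_{\epsilon a}$ and $P_{\epsilon b}$ is $O(h_r)$.*

**Proof:** Let $g$ lie in cell $c$. Count the pathways containing $c$ in $S$ and in $S'$, and let $\ell$ be the larger count. The functions $e_{cj}$ agree for $j<r$ and vanish for $j>\ell$, so the two laws coincide if $\ell<r$.

Suppose $\ell\ge r$. For $0\le i\le\ell$, the two values of $w_{ci}$ have sum $\gtrsim\epsilon^i$, and by (2) they differ by $O(\epsilon^{\max(i,r)})$. Let $p_a,p_b$ be the $\mu$-densities of the two laws. By (7), for $x\neq0$,
$$|p_a-p_b|\lesssim\sum_{j=r}^{\ell}G_j(y),\qquad p_a+p_b\gtrsim G(y).$$
At the origin, the difference is $O(\epsilon^r)$ and the sum is bounded below. Polar coordinates on each coordinate subspace, Lemma 2 and (5) give
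$$\int\frac{(p_a-p_b)^2}{p_a+p_b}\,d\mu\lesssim\epsilon^{2r}+\sum_{j=r}^{\ell}\sum_{q'=1}^q\int_0^\infty R_j(t)\,t^{q'/2-1}dt\lesssim\epsilon^{2r}+\sum_{j=r}^{\ell}h_j\lesssim h_r.$$
The left side dominates the squared Hellinger distance. ∎

We next construct estimators that match this bound and tolerate errors in $\beta$. For a function $f$ on $\mathbb R^q$, let $\omega_\Delta f(x)=\sup_{\|x'-x\|_\infty\le\Delta}|f(x')-f(x)|$.

**Lemma 4.** *Fix $K\ge1$ and $j\ge1$. For each $\epsilon\in(0,1]$ there is a function $f_j$ with the following property. If $\pi=\epsilon b\in[0,1]^m$ with $b\in[0,K]^m$, gene $g$ lies in cell $c$, and $\Delta\le1/(4\sqrt q)$, then*
$$E_\pi f_j(\beta_g)=e_{cj}(b),\qquad E_\pi f_j(\beta_g)^2\lesssim1/h_j,\qquad E_\pi\,\omega_\Delta f_j(\beta_g)\lesssim\Delta\sqrt{\epsilon/h_j}.$$

**Proof:** For $j>m$ take $f_j=0$. Now let $j\le m$.

First suppose that $\epsilon$ is bounded below. Under $\Psi_i$, the coordinate $x_1$ is Gaussian with a random variance distributed as $Bin(i,P(\eta_1=1))$. Thus $\int x_1^{2k}d\Psi_i$ is a polynomial in $i$ of degree exactly $k$. Some fixed polynomial in $x_1$ therefore has mean $\binom ij$ under every $\Psi_i$. By (2), dividing it by $\epsilon^j$ gives a suitable $f_j$.

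We may now assume that $\epsilon$ is as small as needed, and we use Lemma 2 with $\ell=m$. Let $I_1=\{1\}$, let $I_k=J_k$ for odd $k\ge3$, and let $I_{2i}$ be the set of integers in $[i^2L,(i^2+\frac12)L]$. For $t\in I_k$,
$$R_k(t)\asymp\epsilon^{\kappa_k},\qquad |I_k|\,t^{q/2-1}\asymp L^{\lambda_k}.\tag{8}$$
For $1\le k\le m$, define the weighted exceedance count
$$\varphi_k(x)=\frac{\sqrt{h_k}}{|I_k|}\sum_{t\in I_k}\frac{1\{y(x)\ge t\}}{t^{q/2-1}G_k(t)}.$$

*Second moments.* We have $P_\pi(y\ge t)\lesssim t^{q/2-1}G(t)$. The weights in $\varphi_k$ grow geometrically in $t$, up to constants, so the cross terms in $\varphi_k^2$ are bounded by a multiple of the diagonal terms. By (8),
$$E_\pi\varphi_k^2\lesssim\frac{h_k}{|I_k|^2}\sum_{t\in I_k}\frac1{t^{q/2-1}R_k(t)}\lesssim1.\tag{9}$$

*Perturbations.* A change of size $\Delta$ in $x$ can alter $1\{y\ge t\}$ only if $\big|\|x\|_2-\sqrt{2t}\big|\le\sqrt q\,\Delta$. By (7), this has probability $\lesssim\Delta e^{C\sqrt t}\,t^{q/2-1}G(t)$. Since $G/G_k=\sqrt{G/R_k}$,
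$$E_\pi\,\omega_\Delta\varphi_k\lesssim\Delta L^{\lambda_k/2}\max_{t\in I_k}e^{C\sqrt t}\sqrt{G(t)}\lesssim\Delta\sqrt\epsilon.\tag{10}$$
For $k=1$ the last step uses $G(1)\le\epsilon$. For $k\ge2$ it uses $L\le t\le CL$ and $G(t)\le G(L)=\epsilon^2$.

*Means.* Since $\varphi_k(0)=0$,
$$E_\pi\varphi_k=\sum_{i=1}^mB_{ki}\,\frac{\sqrt{h_i}\,w_{ci}}{\epsilon^i},\qquad B_{ki}=\frac{\epsilon^i}{\sqrt{h_i}}\int\varphi_k\,d\Psi_i\asymp\sqrt{\frac{h_k}{h_i}}\ \frac1{|I_k|}\sum_{t\in I_k}\sqrt{\frac{R_i(t)}{R_k(t)}}.$$
Thus $B_{kk}\asymp1$, and Lemma 2 gives
$$B_{ki}\lesssim L^{(\lambda_k-\lambda_i)/2}e^{-c_0\operatorname{dist}(I_k,J_i)}.$$
For $i\ne k$ the distance is $\gtrsim L$, except when $k$ is odd and $i=k\pm1$. In that case $\lambda_k<\lambda_i$. All off-diagonal entries therefore tend to zero as $\epsilon\to0$, and $B^{-1}$ is bounded for small $\epsilon$. Set
$$f_j=\sum_{i=j}^m\binom ij\frac{\epsilon^{i-j}}{\sqrt{h_i}}\sum_{k=1}^m(B^{-1})_{ik}\,\varphi_k.$$
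By (2), its mean is $\epsilon^{-j}e_{cj}(\pi)=e_{cj}(b)$. By (5), the coefficient of each $\varphi_k$ is $O(h_j^{-1/2})$. The other two claims follow from (9) and (10). ∎

### 4.2 The recovery threshold and posterior consistency

The design enters only through the following lemma. Its second part uses the debiasing idea of Zhang and Zhang (2014).

**Lemma 5.** *Assume (A1), (A3) and $N\epsilon\to\infty$. There are a constant $K\ge1$, an event $E^0$ determined by $(X,Y)$, and an estimator $\hat\beta$ such that each statement below fails with $P_\pi$-probability $O(e^{-c_0N\epsilon}+N^{-m-1})$, uniformly in $\pi$.*

*(i) If $\|\pi\|_\infty\le\epsilon$, then $E^0$ occurs. If $\|\pi\|_\infty>K\epsilon$, then it does not.*

*(ii) If $\|\pi\|_\infty\le K\epsilon$, then $\|\hat\beta-\beta\|_\infty\le\Delta_N:=C\sqrt{(\log N)/n}$.*

**Proof:** All statements in this proof hold outside events of the stated probability. By Chernoff bounds, $\|\pi\|_\infty\le\epsilon$ implies that $\|\beta\|_0$ and $\|\beta\|_2^2$ are $O(N\epsilon)$. Likewise, $\|\pi\|_\infty>K\epsilon$ implies that at least $c_0KN\epsilon$ coefficients exceed $2$ in absolute value, with $c_0$ free of $K$.

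Under orthogonal design, take $\hat\beta=X^TY/n$. A Gaussian union bound gives $\|\hat\beta-\beta\|_\infty\le\Delta_N$ for every $\pi$, and $\Delta_N\to0$ because $n\ge N$. Let $E^0$ be the event that at most $C_0N\epsilon$ entries of $\hat\beta$ exceed $1$ in absolute value. Choosing first $C_0$ and then $K$ large gives (i).

Under Gaussian design, $\|Y\|_2^2$ given $\beta$ is distributed as $(\beta^T\Sigma\beta+\sigma^2)\chi_n^2$. The event $E^0=\{\|Y\|_2^2\le C_0nN\epsilon\}$ gives (i) in the same way.

For (ii), we have $\|\beta\|_0\le s_0:=\lceil CN\epsilon\rceil$. Let $\tilde\beta$ minimize the residual sum of squares on the first half of the sample, among vectors with at most $s_0$ nonzero entries. Since $n\gg s_0\log N$, a union bound gives two facts about every submatrix of this half with at most $2s_0$ columns:

- its least singular value is $\gtrsim\sqrt n$;
- the projection of the noise onto its range has squared norm $O(s_0\log N)$.

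Comparing the residuals at $\tilde\beta$ and $\beta$ yields $\|\tilde\beta-\beta\|_2^2\lesssim s_0(\log N)/n\to0$. Using the other half $(X_2,Y_2)$, of size $n_2$, put
$$\hat\beta=\tilde\beta+n_2^{-1}\Sigma^{-1}X_2^T(Y_2-X_2\tilde\beta).$$
Given $\beta$ and the first half, each coordinate of $\hat\beta-\beta$ is an average of $n_2$ independent centered products of two Gaussians with bounded variances. Bernstein's inequality and a union bound give (ii). ∎

**Theorem 2.** *Assume (A1)–(A3), fix $S\subseteq\{1,\dots,m\}$, and let $r=r(S)$.*

*(a) $S$ is recoverable if and only if $Nh_r\to\infty$. The condition remains necessary when $\beta$ is observed exactly.*

*(b) If $Nh_r/\log N\to\infty$, then $\Pi(S\mid X,Y)\to1$ in $\mathbb P_S$-probability. In particular, this holds for every $S$ when $\epsilon$ is fixed.*

**Proof:** *Necessity.* Suppose that $Nh_r$ is bounded along a subsequence, so that $\epsilon\to0$ along it. If $r\ge2$, then $S$ is not $(r-1)$-resolved, and we take $S',a,b$ from Theorem 1(b) at order $r-1$. If $r=1$, take any $S'\ne S$, with $a,b$ uniform on compact boxes in the open cubes.

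By Lemma 3, the laws of $\beta$ under $P_{\epsilon a}$ and $P_{\epsilon b}$ have Hellinger affinity at least $(1-Ch_r)^N\ge c_0$. The law of $(X,Y)$ given $\beta$ is the same under both. Le Cam's inequality therefore gives $P_{\epsilon a}(E^c)+P_{\epsilon b}(E)\ge c_0$ for every event $E$. Averaging over $(a,b)$, whose marginal densities are bounded, gives $\mathbb P_S(E^c)+\mathbb P_{S'}(E)\ge c_0$.

*Estimating the power sums.* From now on assume $Nh_r\to\infty$. Then $N\epsilon\to\infty$ by (5), and we take $K,E^0,\hat\beta$ from Lemma 5. We have
$$\Delta_N^2\,\epsilon/h_r\to0.\tag{11}$$
Under Gaussian design, this holds because $\Delta_N^2\epsilon=o(1/N)$. Under orthogonal design, the left side is $O(\epsilon\log N/(Nh_r))$. This tends to zero when $\epsilon\le1/\log N$, and also when $\epsilon>1/\log N$, since then $h_r\ge(\log N)^{-C}$.

We use a median of means (Nemirovsky and Yudin, 1983). Fix $\zeta'>0$, and split each cell into blocks of $\lceil C'/h_r\rceil$ genes, discarding the remainder. Let $\pi=\epsilon b$ with $b\in[0,K]^m$, and let $j\le r$. Call a block in cell $c$ good if its average of $f_j(\beta_g)$ is within $\zeta'$ of $e_{cj}(b)$ and its average of $\omega_{\Delta_N}f_j(\beta_g)$ is at most $\zeta'$.

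For large $C'$ and $N$, a block is good with probability at least $3/4$, by Lemma 4, (5), (11) and the Chebyshev and Markov inequalities. Goodness depends only on $\beta$, so it is independent across blocks. A majority of blocks is thus good, except with probability $e^{-c_0Nh_r}$. If also $\|\hat\beta-\beta\|_\infty\le\Delta_N$, the median of the block averages of $f_j(\hat\beta_g)$ is within $2\zeta'$ of $e_{cj}(b)$.

By Newton's identities, for each fixed $\zeta>0$ we obtain a statistic $\hat M$ with
$$P_{\epsilon b}\big(\|\hat M-M_r(b)\|>\zeta\big)\le\delta_N:=C\big(e^{-c_0Nh_r}+N^{-m-1}\big),\tag{12}$$
uniformly over these $b$. We choose the constants so that $\delta_N$ also bounds the failure probabilities in Lemma 5.

*Sufficiency.* Fix $\delta>0$. Choose a compact set $\mathcal A\subset(0,1)^S$ of generic points with measure at least $1-\delta$. For $S'\ne S$, let
$$\mathcal B_{S'}=\{b\in[0,K]^{S'}:\operatorname{dist}(M_r(b),M_r(\mathcal A))\le2\zeta\}.$$
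As $\zeta\downarrow0$, these compact sets decrease to $\{b\in[0,K]^{S'}:M_r(b)\in M_r(\mathcal A)\}$. By Theorem 1(a), this limit is empty if $|S'|<|S|$. Otherwise it contains no generic vector with support $S'$, so it is a null set. We can therefore fix $\zeta$ such that $\mathcal B_{S'}$ is empty when $|S'|<|S|$ and has measure at most $\delta$ for every other $S'\ne S$. Define
$$E=E^0\cap\{\operatorname{dist}(\hat M,M_r(\mathcal A))\le\zeta\}.$$
By Lemma 5 and (12), $\mathbb P_S(E^c)\le\delta+2\delta_N$, and
$$P_\pi(E)\le\delta_N\qquad\text{for all }\pi\in[0,1]^{S'}\setminus\epsilon\mathcal B_{S'}.\tag{13}$$
Hence $\mathbb P_{S'}(E)\le\delta+\delta_N$. Letting $\delta$ decrease slowly with $N$ proves (a).

*Posterior consistency.* We pass from tests to the posterior in the manner of Schwartz (1965). Let $Q_{S'}=\int_{(0,1)^{S'}}P_\pi\,d\pi$ be the marginal law given $S'$ under the prior (1). Then $\mathbb P_S\le\epsilon^{-|S|}Q_S$. For $S'\ne S$, (13) and the choice of $\zeta$ give $Q_{S'}(E)\le\epsilon^{|S|}\delta+\delta_N$. By Bayes' formula,
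$$\int_E\Pi(S'\mid X,Y)\,d\mathbb P_S\le\epsilon^{-|S|}\,\frac{\Pi(S')}{\Pi(S)}\,Q_{S'}(E)\le\frac{\Pi(S')}{\Pi(S)}\big(\delta+N^m\delta_N\big),$$
where we used $\epsilon\ge1/N$. Under the hypothesis of (b), $N^m\delta_N\to0$. Summing over $S'\ne S$ and adding $\mathbb P_S(E^c)$ gives
$$\limsup_{N\to\infty}\int\{1-\Pi(S\mid X,Y)\}\,d\mathbb P_S\le\delta+\delta/\Pi(S).$$
Since $\delta$ is arbitrary, (b) follows. ∎

## 5 Applications

We keep assumptions (A1)–(A3). When $\epsilon=N^{-\alpha}$, the posterior selects $S$ if $\alpha<1/\kappa_{r(S)}$, and $S$ is not recoverable if $\alpha>1/\kappa_{r(S)}$. Table 1 lists the first values.

**Table 1: Critical sparsity exponents**

| Order $r(S)$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Critical $\alpha$ | 1 | 1/3 | 3/13 | 1/6 | 5/37 | 1/9 |

### 5.1 Nested pathways

If all $m$ vectors $u_l$ are linearly independent, every active set has order one. This covers a strictly nested chain of pathways of any fixed length. Recovery then requires only $N\epsilon\to\infty$, as it would for disjoint pathways. Heavy overlap by itself does not change the threshold.

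### 5.2 Two pathways and their union

Let the collection be $A$, $B$ and $A\cup B$, with $A,B$ disjoint. Every active set with at least two members has order two. It is recoverable exactly when
$$\epsilon\gg N^{-1/3}(\log N)^{-q/6}.$$
Listing the union thus raises the required number of active genes from any diverging number to roughly $N^{2/3}$. Below this level, more samples do not help, because the lower bound holds with $\beta$ known.

By Remark (1), this is the worst case for a linearly independent active set, whatever inactive pathways the collection contains.

### 5.3 All unions of cells

Suppose that all $2^d-1$ nonempty unions of cells are active. A $k$-dimensional subspace contains at most $2^k-1$ nonzero binary vectors, so $r(S)=\lceil(2^d-1)/d\rceil$. For $d=3$ the critical exponent is $3/13$. For $d=4$ it is $1/6$: each gene lies in eight active pathways, but four power sums suffice.

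More generally, when every listed pathway is active, the order is the least number of linearly independent families that partition the list. Adding a pathway raises this number by at most one, so every order $r\ge1$ occurs.

## 6 Conclusions

Additive effects and group-specific sparsity together make the active pathways of SOG and MOG recoverable under every fixed overlap pattern in our setting, even though the partial effects are not identifiable. The sparsity that can be tolerated is determined by linear dependence among the pathways, through the order $r(S)$. The unmodified hyper-priors adapt to both the order and the sparsity level.

The results have several limitations. The threshold for recoverability is exact, but our condition for the posterior has an extra factor $\log N$, which we have not shown to be necessary. The number of pathways is fixed, the variances are known, and features are not shared between genes. For $r\ge2$, the argument uses the known shape of the slab to separate one large effect from a sum of several, so it offers no protection against a misspecified slab. Finally, Theorem 2 concerns the exact posterior and does not bound the running time of a Gibbs sampler.

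## References

Bauer, S., J. Gagneur, and P. N. Robinson (2010). GOing Bayesian: model-based gene set analysis of genome-scale data. *Nucleic Acids Research 38*, 3523–3532.

Cai, T. T., X. J. Jeng, and J. Jin (2011). Optimal detection of heterogeneous and heteroscedastic mixtures. *Journal of the Royal Statistical Society: Series B 73*, 629–662.

Chiantini, L. and G. Ottaviani (2012). On generic identifiability of 3-tensors of small rank. *SIAM Journal on Matrix Analysis and Applications 33*, 1018–1037.

Horn, A. (1955). A characterization of unions of linearly independent sets. *Journal of the London Mathematical Society 30*, 494–496.

Jacob, L., G. Obozinski, and J.-P. Vert (2009). Group lasso with overlap and graph lasso. In *Proceedings of the 26th International Conference on Machine Learning*, pp. 433–440.

Kuo, L. and B. Mallick (1998). Variable selection for regression models. *Sankhyā, Series B 60*, 65–81.

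Melánová, H., B. Sturmfels, and R. Winter (2021). Recovery from power sums. arXiv:2106.13981.

Nemirovsky, A. S. and D. B. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Newton, M. A., Q. He, and C. Kendziorski (2012). A model-based analysis to infer the functional content of a gene list. *Statistical Applications in Genetics and Molecular Biology 11*(2).

Obozinski, G., L. Jacob, and J.-P. Vert (2011). Group lasso with overlaps: the latent group lasso approach. arXiv:1110.0413.

Peng, G.-J. (2026). Separation-dependent inverse stability and minimax calibration of Bernoulli–Gaussian dictionaries. arXiv:2612.26997.

Rado, R. (1962). A combinatorial theorem on vector spaces. *Journal of the London Mathematical Society 37*, 351–353.

Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 4*, 10–26.

Wang, Z., Q. He, B. Larget, and M. A. Newton (2015). A multi-functional analyzer uses parameter constraints to improve the efficiency of model-based gene-set analysis. *Annals of Applied Statistics 9*, 225–246.

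Xu, X. and M. Ghosh (2015). Bayesian variable selection and estimation for group lasso. *Bayesian Analysis 10*, 909–936.

Zhang, C.-H. and S. S. Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society: Series B 76*, 217–242.

Zhang, L., J. S. Morris, J. Zhang, R. Z. Orlowski, and V. Baladandayuthapani (2014). Bayesian joint selection of genes and pathways: applications in multiple myeloma genomics. *Cancer Informatics 13*(Suppl 2), 113.

Zhu, L., Z. Huo, T. Ma, S. Oesterreich, and G. C. Tseng (2019). Bayesian indicator variable selection to incorporate hierarchical overlapping group structure in multi-omics applications. *Annals of Applied Statistics 13*, 2611–2636. We follow the preprint version, titled "Bayesian indicator variable selection model to incorporate multi-layer overlapping group structure in multi-omics applications."
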